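# Sample Identifying Complexity of Least Squares Under Causal Probing: A Bound for Three or More States and Its Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample identifying complexity bounds an adversary's identification error from below and thereby determines the security parameter of an encrypted control system. The formulas proposed for least squares attacks were derived by treating the data as independent of the noise. This study proves a finite-sample bound without that step. It covers every linear plant with $n\ge3$ states, $m$ inputs, and isotropic Gaussian noise, under every causal input of finite expected energy and for every sample size above $n$. For $m\le n$, it gives the proposed inverse-trace law up to a universal constant. Examples show that the resulting worst-case dependence on $n$ and $m$ is optimal. Over all causal inputs, the law fails for $n\le2$ and $m\ge n$. For $m>n$, it cannot be strengthened to a determinant or Cramér–Rao form. These counterexamples use nonlinear feedback tailored to the plant.

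## 1. Introduction

Homomorphic encryption lets an untrusted server run a controller without reading its signals. An adversary who breaks enough ciphertexts can nevertheless identify the plant. Teranishi et al. (2023) quantified this threat by a *sample identifying complexity*, a lower bound on the expected identification error for a given number of deciphered samples.

Teranishi and Kogiso (2022) considered an adversary who injects white Gaussian inputs and applies least squares. Let $d=n+m$, let $\Gamma$ be the expected Gram matrix of the states and inputs, and let $\sigma_w^2$ be the noise variance. Their argument passes through the inequality

$$\mathbb E[\epsilon]\ge \frac{d\,\sigma_w^2}{\operatorname{tr}\Gamma},\tag{1}$$

where $\epsilon$ is the squared error per parameter. Its derivation factors an expectation as if the states were independent of the noise that drives them. A later version corrects the evaluation of $\operatorname{tr}\Gamma$ but keeps this step (Teranishi and Kogiso, 2023b). So does the closed-loop version (Teranishi and Kogiso, 2023a), whose attack scenario remains in use for security design (Park and Kogiso, 2026).

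Other lower bounds follow two approaches. The first treats estimators that must perform well on a set of plants (Simchowitz et al., 2018; Jedra and Proutiere, 2019). It does not bound the error of least squares at the one plant being defended. The second treats least squares itself. The risk is known for independent samples (Mourtada, 2022), and Zhou and Tu (2026) give finite-sample identification bounds that match the central limit theorem. The closest result is Theorem 2.3 of Djehiche and Mazhar (2021). It is a lower bound at a given autonomous plant, with a loss factor that depends on the dimension and on a normalized frequency gain. It does not cover probing inputs, whose design can change the error substantially (Wagenmaker and Jamieson, 2020).

This study determines how much of (1) is true for arbitrary causal inputs and how far it can be improved. Let $P_q(\Gamma)$ be the power mean of order $q$ of the eigenvalues of $\Gamma$. The right-hand side of (1) is $\sigma_w^2/P_1(\Gamma)$, and the Cramér–Rao value is $\sigma_w^2/P_{-1}(\Gamma)$. Let $K_q(n,m)$ be the best constant in $\mathbb E[\epsilon]\ge K_q\sigma_w^2/P_q(\Gamma)$ over all plants, causal inputs, and sample sizes with full-rank data. We prove that

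$$\Big(\frac{c_0n}{d}\Big)^{1+1/q}\le K_q(n,m)\le\Big(\frac{2n}{d}\Big)^{1+1/q}\qquad(n\ge3,\ 0<q\le1),$$

where $c_0>0$ is universal. No stability, mixing, or burn-in condition is needed. We also prove that $K_q=0$ when $q\le0$ and $m>n$, and when $n\le2$ and $m\ge n$.

The main tool is a supermartingale that limits how small a matrix martingale can be relative to its Gram matrix. The usual self-normalized inequalities limit how large it can be (Abbasi-Yadkori et al., 2011; see also Chen et al., 2026). The Itô calculation is in the style of Bru (1991). The threshold $n=3$ comes from the transience of Brownian motion, as in the admissibility theory of Brown (1971). That sequential sampling can undercut a Cramér–Rao bound is classical (Simons, 1980).

Section 2 fixes notation, and Section 3 describes the attack. Section 4 proves the lower bound. Section 5 constructs the examples, and Section 6 concludes.

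## 2. Preliminaries

### 2.1 Notation

The singular values of a matrix $X$ are $s_1(X)\ge s_2(X)\ge\cdots$. Its spectral norm, Frobenius norm, and pseudoinverse are $\|X\|$, $\|X\|_F$, and $X^+$. Standard basis vectors are written $e_i$. For a $d\times d$ matrix $\Gamma\succ0$, define

$$P_q(\Gamma)=\big(d^{-1}\operatorname{tr}\Gamma^q\big)^{1/q}\quad(q\neq0),\qquad P_0(\Gamma)=(\det\Gamma)^{1/d}.$$

The mean $P_q$ is nondecreasing in $q$. For $q>0$, it extends continuously to $\Gamma\succeq0$.

We use two standard inequalities.

- Horn's inequality states that $\prod_{i\le p}s_i(XY)\le\prod_{i\le p}s_i(X)s_i(Y)$ (Horn and Johnson, 1991).
- Gaussian hypercontractivity states that a vector $F$ of polynomials of degree at most two in Gaussian variables satisfies $\|F\|_{L^r}\le(r-1)\|F\|_{L^2}$ for $r\ge2$ (Janson, 1997).

### 2.2 Security of encrypted control systems

**Definition 1** (Teranishi et al., 2023; Teranishi and Kogiso, 2022). A function $\gamma$ is a sample identifying complexity if the error obtained from $N$ samples satisfies $\mathbb E[\epsilon]\ge\gamma(N)$.

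With keys renewed at every step, deciphering $N$ samples costs $2^\lambda N$ operations, where $\lambda$ is the security parameter. The system is called secure if $\gamma(N)$ stays above a prescribed tolerance for every $N$ that the adversary can afford. A security claim therefore needs a bound that is valid at finite $N$.

## 3. Attack Model

The plant is

$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad x_0=w_0,\tag{2}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $m\ge1$, and the $w_t$ are independent $\mathcal N(0,\sigma_w^2I)$ vectors with $\sigma_w>0$. The matrices $A$ and $B$ are arbitrary unless stated otherwise.

**Definition 2.** An input is *causal* if each $u_t$ has a finite second moment and is a function of $x_0,\dots,x_t$ and of a random seed independent of the noise. It is *white* if the $u_t$ are independent $\mathcal N(0,\sigma_u^2I)$ vectors, independent of the noise, with $\sigma_u>0$.

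Causal inputs include the feedback laws that a malicious server can evaluate on ciphertexts.

**Definition 3.** The adversary injects a causal input and deciphers the first $N=j+1$ samples, where $j\ge n$. With $z_t=(x_t,u_t)\in\mathbb R^d$ and $D=[z_0\ \cdots\ z_{j-1}]$, it computes $[\hat A\ \hat B]=[x_1\ \cdots\ x_j]D^+$. The estimation error is

$$\epsilon=\frac{\|\Delta\|_F^2}{nd},\qquad \Delta=[\hat A\ \hat B]-[A\ B].$$

Set $W=[w_1\ \cdots\ w_j]$, $V=DD^\top$, $S=WD^\top$, and $\Gamma=\mathbb E[V]$. The normal equations and the orthogonality of martingale increments give

$$S=\Delta V,\qquad \mathbb E[S^\top S]=n\sigma_w^2\Gamma.\tag{3}$$

Each $x_t$ has a density given the past, so $\operatorname{rank}V\ge n$ almost surely. Dividing all signals by $\sigma_w$ leaves $\Delta$ unchanged, so proofs may assume $\sigma_w=1$.

## 4. Sample Identifying Complexity

The following theorem bounds the geometric mean of the error, and hence also its expectation.

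**Theorem 4.** *Let $n\ge3$ and $k=\max\{1,\lfloor n/16\rfloor\}$. There is a universal constant $c_0>0$ such that, for every plant (2), every causal input, every $N\ge n+1$, and every $\mu>0$,*

$$\mathbb E[\epsilon]\ \ge\ e^{\mathbb E[\log\epsilon]}\ \ge\ c_0\,\frac nd\cdot\frac{\sigma_w^2}{\mu\,\det(I+\Gamma/\mu)^{1/k}}.\tag{4}$$

*Under the same assumptions,*

$$e^{\mathbb E[\log\epsilon]}\ge\frac{(n-1)^2\sigma_w^2}{4n^2d\operatorname{tr}\Gamma}.\tag{5}$$

The proof gives $c_0=2\times10^{-7}$, which has not been optimized. The point of (4) is its order in the dimension. For small plants, (5) is numerically much stronger.

We first prove the martingale inequalities that replace independence.

**Lemma 5.** *Let $w_1,w_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$. Let $\zeta_t\in\mathbb R^p$ be a function of $w_1,\dots,w_t$ and of an independent seed. Set*

$$M=\sum_{t<j}w_{t+1}\zeta_t^\top,\qquad Q=\sum_{t<j}\zeta_t\zeta_t^\top,\qquad G=M^\top M.$$

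*The following hold for every $\nu>0$.*

*(i) If $1\le p\le n/8$, then*

$$\mathbb E\Big[\big(1+\operatorname{tr}(Q(\nu I+G)^{-1})\big)\det(I+G/\nu)^{-2/n}\Big]\le1.$$

*(ii) If $n\ge3$ and $\mathbb E[\operatorname{tr}Q]<\infty$, then for any $p$,*

$$\mathbb E\bigg[\frac{\operatorname{tr}Q}{\sqrt{\nu+\|M\|_F^2}}\bigg]\le\frac{2\sqrt{\nu+n\,\mathbb E[\operatorname{tr}Q]}}{n-1}.$$

*Proof.* Insert independent Brownian bridges to obtain a standard Brownian motion $b$ with $b(t+1)-b(t)=w_{t+1}$ at integer times. Let $\zeta$ equal $\zeta_t$ on $(t,t+1]$. Then $M$ and $Q$ are the values at time $j$ of the processes

$$\mathrm dM=\mathrm db\,\zeta^\top,\qquad \mathrm dQ=\zeta\zeta^\top\mathrm dt,$$

started at zero.

(i) Define

$$H=\nu I+G,\quad \Pi=H^{-1}G,\quad r=\operatorname{tr}\Pi,\quad y=H^{-1}\zeta,\quad \alpha=y^\top Hy,\quad g=y^\top Qy.$$

The matrices $H$ and $\Pi$ commute, $0\preceq\Pi\preceq I$, and $r\le p$. We have

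$$\mathrm dH=\zeta\,\mathrm db^\top M+M^\top\mathrm db\,\zeta^\top+n\zeta\zeta^\top\mathrm dt.$$

Since $M^\top\mathrm db$ has covariance $G\,\mathrm dt$,

$$\mathrm dH\,H^{-1}\mathrm dH=\big(\zeta\zeta^\top\Pi+\Pi\zeta\zeta^\top+r\zeta\zeta^\top+\alpha G\big)\mathrm dt.$$

Let $Y=\operatorname{tr}(QH^{-1})$ and $L=\log\det(H/\nu)$. Itô's formula gives

$$\begin{aligned}
\mathrm dY&=\big[\alpha-(n-r)g+2y^\top Q\Pi y+\alpha\operatorname{tr}(Q\Pi H^{-1})\big]\mathrm dt-2(MH^{-1}Qy)^\top\mathrm db,\\
\mathrm dL&=\big[(n-r)\alpha-\|My\|^2\big]\mathrm dt+2(My)^\top\mathrm db.
\end{aligned}$$

In particular, $\mathrm d\langle Y,L\rangle=-4y^\top Q\Pi y\,\mathrm dt$. Put $\kappa=2/n$. The drift of $(1+Y)e^{-\kappa L}$, multiplied by $e^{\kappa L}$, equals

$$\begin{aligned}
&\alpha+\alpha\operatorname{tr}(Q\Pi H^{-1})-(n-r)g+(2+4\kappa)y^\top Q\Pi y\\
&\qquad+(1+Y)\big[-\kappa(n-r)\alpha+(\kappa+2\kappa^2)\|My\|^2\big].
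\end{aligned}\tag{6}$$

Here $\|My\|^2\le\alpha$ and $\operatorname{tr}(Q\Pi H^{-1})\le Y$. Also $Q\preceq YH$ and $\Pi H\Pi\preceq H$, so the Cauchy–Schwarz inequality gives $y^\top Q\Pi y\le\sqrt{gY\alpha}$. Maximizing over $g$ yields

$$-(n-p)g+(2+4\kappa)\sqrt{gY\alpha}\le\frac{(1+2\kappa)^2}{n-p}Y\alpha.$$

Because $n\ge8$ and $p\le n/8$, expression (6) is at most

$$(1+Y)\alpha\Big[1+\frac{(1+2\kappa)^2}{n-p}+2\kappa^2-\kappa(n-p-1)\Big]\le(1+Y)\alpha\Big[1+\frac9{28}+\frac18-\frac32\Big]\le0.$$

Thus $(1+Y)e^{-\kappa L}$ is a nonnegative local supermartingale starting at one. Fatou's lemma proves (i).

(ii) Let $\rho=(\nu+\|M\|_F^2)^{1/2}$, so that $\|M\zeta\|\le\rho\|\zeta\|$. The drifts of $1/\rho$ and $\rho$ are, respectively,

$$-\frac{n\|\zeta\|^2}{2\rho^3}+\frac{3\|M\zeta\|^2}{2\rho^5}\le0,\qquad \frac{n\|\zeta\|^2}{2\rho}-\frac{\|M\zeta\|^2}{2\rho^3}\ge\frac{(n-1)\|\zeta\|^2}{2\rho}.$$

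The first inequality uses $n\ge3$. The martingale part of $\rho$ is square integrable. Localization and Fatou's lemma therefore give

$$\mathbb E\Big[\frac{\operatorname{tr}Q(j)}{\rho(j)}\Big]\le\mathbb E\int_0^j\frac{\|\zeta\|^2}{\rho}\,\mathrm dt\le\frac{2\,\mathbb E[\rho(j)]}{n-1}.$$

Finally, $\mathbb E[\rho(j)^2]=\nu+n\mathbb E[\operatorname{tr}Q(j)]$. ∎

*Proof of Theorem 4.* Assume $\sigma_w=1$. Apply Lemma 5(ii) with $\zeta_t=z_t$ and let $\nu\downarrow0$. By (3), $\|S\|_F\le\|\Delta\|_F\operatorname{tr}V$, so

$$\mathbb E\big[\|\Delta\|_F^{-1}\big]\le\frac{2\sqrt{n\operatorname{tr}\Gamma}}{n-1}.$$

Jensen's inequality gives (5). Since $\mu\det(I+\Gamma/\mu)\ge\operatorname{tr}\Gamma$, this also proves (4) for $3\le n\le15$.

Now let $n\ge16$ and $p=\lfloor n/8\rfloor$. Then $p\ge n/12$ and $p\ge2k$. Let $\Omega$ be a $d\times p$ standard Gaussian matrix independent of the experiment. Apply Lemma 5(i) with $\zeta_t=\Omega^\top z_t$, so that

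$$Q=\Omega^\top V\Omega,\qquad G=\Omega^\top S^\top S\Omega.$$

Almost surely, $Q\succ0$.

*Step 1: integrate over the regularization.* Set $\nu_0=np\mu$ and $L_0=\log\det(I+G/\nu_0)$, and define

$$\Phi=e^{-2L_0/n}\int_0^{\nu_0}\nu^{-1/2}\operatorname{tr}\big(Q(\nu I+G)^{-1}\big)\,\mathrm d\nu.$$

For $\nu\le\nu_0$, we have $\det(I+G/\nu)\le(\nu_0/\nu)^pe^{L_0}$. Since $2p/n\le1/4$, the lemma gives

$$\mathbb E[\Phi]\le\int_0^{\nu_0}\nu^{-1/2}(\nu_0/\nu)^{1/4}\,\mathrm d\nu=4\sqrt{\nu_0}.\tag{7}$$

In particular, $G\succ0$ almost surely, because otherwise $\Phi$ would be infinite.

For $h>0$,

$$\int_0^{\nu_0}\frac{\nu^{-1/2}}{\nu+h}\,\mathrm d\nu=\frac2{\sqrt h}\arctan\sqrt{\frac{\nu_0}h}\ge\frac{2}{\sqrt{h(1+h/\nu_0)}}.$$

Positive definite $p\times p$ matrices satisfy $\operatorname{tr}(XY)\ge p(\det X\det Y)^{1/p}$. Using $2/n+1/(2p)\le3/(4p)$, we obtain

$$\Phi\ge2p\,(\det Q)^{1/p}(\det G)^{-1/(2p)}e^{-3L_0/(4p)}.\tag{8}$$

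*Step 2: average over $\Omega$.* Write $\mathbb E_\Omega$ for expectation with the experiment fixed. Let $\Lambda=\prod_{i\le p}s_i(V)$, and let the columns of $U$ be corresponding orthonormal eigenvectors. Then $\det Q\ge\Lambda\det(U^\top\Omega)^2$.

The last factor is distributed as a product of independent variables $\chi_1^2,\dots,\chi_p^2$. Since $\mathbb E[\log\chi_i^2]\ge\log i-2/i$,

$$\mathbb E_\Omega[\log\det Q]\ge\log\Lambda+p\log p-2p.\tag{9}$$

The matrix $S$ has rank at most $n$. The Cauchy–Binet formula, Horn's inequality for $S=\Delta V$, and the arithmetic–geometric mean inequality give

$$\mathbb E_\Omega[\det G]=p!\sum_{|J|=p}\prod_{i\in J}s_i(S)^2\le n^p\prod_{i\le p}s_i(S)^2\le\Big(\frac{n\|\Delta\|_F^2}p\Big)^p\Lambda^2.\tag{10}$$

Take logarithms in (8) and insert (9) and (10), using Jensen's inequality. The random factor $\Lambda$ cancels, which is why no concentration of $V$ is required. We obtain

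$$\log\mathbb E_\Omega[\Phi]\ge\log\frac{2p^{5/2}}{e^2\sqrt n\,\|\Delta\|_F}-\frac3{4p}\mathbb E_\Omega[L_0].\tag{11}$$

*Step 3: average over the experiment.* Apply the concavity of $\log\det$ first with (3) and then with $\mathbb E[\Omega\Omega^\top]=pI$. This gives

$$\mathbb E[L_0]\le\mathbb E\log\det\Big(I_d+\frac{\Gamma^{1/2}\Omega\Omega^\top\Gamma^{1/2}}{p\mu}\Big)\le\log\det(I+\Gamma/\mu).$$

Taking expectations in (11) and using (7), we conclude that

$$\mathbb E\big[\log\|\Delta\|_F^2\big]\ge\log\frac{p^4}{4e^4n^2\mu}-\frac3{2p}\log\det(I+\Gamma/\mu).$$

Since $3/(2p)\le1/k$ and $12^{-4}/(4e^4)>2\times10^{-7}$, this proves (4). ∎

**Corollary 6.** *Under the assumptions of Theorem 4, for $0<q\le1$,*

$$\mathbb E[\epsilon]\ge c_0\frac nd\Big(\frac n{85d}\Big)^{1/q}\frac{\sigma_w^2}{P_q(\Gamma)}.$$

*Proof.* Choose $\mu^q=k^{-1}\operatorname{tr}\Gamma^q$. The inequality $\log(1+x)\le x^q/q$ gives $\det(I+\Gamma/\mu)^{1/k}\le e^{1/q}$. Finally, $k/e\ge n/(31e)\ge n/85$. ∎

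The case $q=1$ has the form (1). Smaller values of $q$ give less weight to a few strongly excited directions.

For stable $A$, define the Gramians by $\Psi_1=A\Psi_1A^\top+BB^\top$ and $\Psi_2=A\Psi_2A^\top+I$. Let $c_1=c_0/85$.

**Corollary 7.** *Let $A$ be stable and $N=j+1\ge n+1$.*

*(i) For white inputs and every $n\ge1$, a sample identifying complexity is*

$$\gamma(N)=c_1\Big(\frac nd\Big)^2\frac{d\,\sigma_w^2}{j\,[(m+\operatorname{tr}\Psi_1)\sigma_u^2+\sigma_w^2\operatorname{tr}\Psi_2]}.$$

*(ii) Let $n\ge3$, and let $h_\infty$ be the $H_\infty$ norm of $(zI-A)^{-1}B$. For every causal input with $\sum_{t<j}\mathbb E\|u_t\|^2\le jm\sigma_u^2$, a sample identifying complexity is*

$$\gamma(N)=c_1\Big(\frac nd\Big)^2\frac{d\,\sigma_w^2}{j\,[(1+2h_\infty^2)m\sigma_u^2+2\sigma_w^2\operatorname{tr}\Psi_2]}.$$

*Proof.* Each denominator bounds $\operatorname{tr}\Gamma$ from above. In (i), this follows from $\mathbb E[x_tx_t^\top]\preceq\sigma_u^2\Psi_1+\sigma_w^2\Psi_2$. In (ii), split the state into its input and noise responses. The energy of the former is at most $h_\infty^2$ times the input energy. Corollary 6 now proves both claims for $n\ge3$.

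For white inputs and $n\le2$, the matrix $S$ is quadratic in Gaussian variables. Hypercontractivity and Hölder's inequality give $(\mathbb E\|S\|_F)^2\ge\mathbb E\|S\|_F^2/81$. Since $D$ is centered Gaussian, $\mathbb E[(\operatorname{tr}V)^2]\le3(\operatorname{tr}\Gamma)^2$. Thus (3) and the Cauchy–Schwarz inequality give

$$\mathbb E\|\Delta\|_F^2\ge\frac{(\mathbb E\|S\|_F)^2}{\mathbb E[(\operatorname{tr}V)^2]}\ge\frac{n\sigma_w^2}{243\operatorname{tr}\Gamma},$$

which suffices. ∎

**Remark 8.** The proof of Theorem 4 uses only that $z_t$ is square integrable and determined before $w_{t+1}$, and that $\operatorname{rank}V\ge n$. Under these conditions, it also covers plants $x_{t+1}=\Theta z_t+w_{t+1}$ with known nonlinear features $z_t$, and autonomous closed loops with $z_t=x_t$.

## 5. Tightness Examples

### 5.1 White inputs

The complexity stated by Teranishi and Kogiso (2022) is

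$$\gamma_{\mathrm{TK}}(N)=\frac{d\,\sigma_w^2}{j(m+\operatorname{tr}\Psi_1)\sigma_u^2+(jn+\operatorname{tr}\Psi_2)\sigma_w^2}.$$

The next proposition determines by how much it can overstate the error for large samples. The limit (12) is classical, and inverse-moment bounds of the required kind are due to Findley and Wei (2002). We include a short proof.

**Proposition 9.** *For stable $A$ and white inputs, let $\Sigma=\sigma_u^2\Psi_1+\sigma_w^2\Psi_2$ and $R_\sigma=\sigma_u^2/\sigma_w^2$. Then*

$$\lim_{j\to\infty}j\,\mathbb E[\epsilon]=\frac{\sigma_w^2\operatorname{tr}\Sigma^{-1}+m/R_\sigma}{d}.\tag{12}$$

*The infimum of $\lim_j\mathbb E[\epsilon]/\gamma_{\mathrm{TK}}$ over stable plants and variances is $(m/d)^2$.*

*Proof.* Constants $C$ below do not depend on $j$. For a unit vector $v$, the variable $v^\top z_t$ is conditionally Gaussian given the past, with variance at least $\min\{\sigma_u^2,\sigma_w^2\}$. Bounding the joint density and the volume of a ball gives

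$$\Pr\big(\|D^\top v\|\le2\eta\sqrt j\big)\le(C\eta)^j.$$

Markov's inequality gives $\Pr(\|D\|>\sqrt j/\eta)\le C\eta^{10}$. Take an $\eta^2$-net of the unit sphere. For small $\eta$ and $j\ge2d+10$,

$$\Pr\big(s_d(D)\le\eta\sqrt j\big)\le(3/\eta^2)^d(C\eta)^j+C\eta^{10}\le C'\eta^{10}.$$

By stability, $V/j$ converges in probability to $\Sigma_z=\operatorname{diag}(\Sigma,\sigma_u^2I)$, and $\Gamma/j\to\Sigma_z$. The tail bound shows that $(V/j)^{-1}\to\Sigma_z^{-1}$ in $L^4$. Hypercontractivity bounds $S/\sqrt j$ in $L^4$. Hence (3) gives $j\mathbb E\|\Delta\|_F^2\to n\sigma_w^2\operatorname{tr}\Sigma_z^{-1}$, which is (12).

It follows that

$$\lim_{j\to\infty}\frac{\mathbb E[\epsilon]}{\gamma_{\mathrm{TK}}}=\frac{(\sigma_w^2\operatorname{tr}\Sigma^{-1}+m/R_\sigma)\big((m+\operatorname{tr}\Psi_1)R_\sigma+n\big)}{d^2}>\frac{m^2}{d^2}.$$

To approach equality, take $A=aI$ and $B=0$. Let $a\uparrow1$ and then $R_\sigma\to\infty$. ∎

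For example, $n=4$, $m=2$, $A=\sqrt{0.99}\,I$, $B=0$, and $R_\sigma=1$ give the ratio $0.34$. This discrepancy comes from the Gramian term that Teranishi and Kogiso (2023b) corrected. The next example isolates the independence step.

**Example 10.** Consider the scalar closed loop $x_t=w_t$ with unit noise variance and $j\ge3$. Lemma 1 of Teranishi and Kogiso (2023a) asserts $\mathbb E[\epsilon]\ge1/j$. Here

$$\hat A=\frac{\sum_{t<j}w_tw_{t+1}}{\sum_{t<j}w_t^2}.$$

The cross terms in $\mathbb E[\hat A^2]$ vanish by sign symmetry. Each of the first $j-1$ square terms has expectation $1/(j(j+2))$, and the last has expectation $1/(j(j-2))$. For $j=7$, this gives $\mathbb E[\epsilon]=\frac{13}{15}\cdot\frac1j$.

### 5.2 Causal inputs

Define $K_q(n,m)$ as the infimum of $\mathbb E[\epsilon]P_q(\Gamma)/\sigma_w^2$ over all plants, causal inputs, and sample sizes for which $D$ has full row rank almost surely.

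**Theorem 11.**

*(i) If $n\ge3$ and $0<q\le1$, then $(c_0n/d)^{1+1/q}\le K_q(n,m)\le(2n/d)^{1+1/q}$. The upper bound also holds for $n\le2$.*

*(ii) If $m>n$ and $q\le0$, then $K_q(n,m)=0$.*

*(iii) If $n\le2$ and $m\ge n$, then $K_q(n,m)=0$ for every real $q$.*

*These statements remain true if the infimum is restricted to stable plants.*

The feedback constructions use the plant

$$A=0,\qquad B=[I_n\ \ 0],\qquad\sigma_w=1.\tag{13}$$

Here $w_t=x_t-Bu_{t-1}$, so a causal input may depend on $w_0,\dots,w_t$. The next lemma shows that, at high input gain, the noise entering the regressors directly can be neglected.

**Lemma 12.** *For (13), let $\bar u_t$ be a function of $w_0,\dots,w_t$ with all moments finite, and let $\bar u_t=0$ for $t<n+4$. Let $\bar D$ have columns $(B\bar u_{t-1},\bar u_t)$, and suppose $s_d(\bar D)\ge b_0$ for a constant $b_0>0$. Under $u_t=a\bar u_t$ with $a\ge1$, the matrix $D$ has full row rank almost surely. As $a\to\infty$,*

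$$a^{-2}\Gamma\to\mathbb E[\bar D\bar D^\top],\qquad a^2\,\mathbb E\|\Delta\|_F^2\to\mathbb E\|W\bar D^+\|_F^2.$$

*Proof.* We have $D=a\bar D+E$, where $E$ has columns $(w_t,0)$. This gives the first limit.

Let $\beta=s_n([w_0\ \cdots\ w_{n+3}])$. The Wishart density gives $\mathbb E[\beta^{-4}]<\infty$. For $v=(v_x,v_u)$,

$$\|D^\top v\|\ge\beta\|v_x\|,\qquad\|D^\top v\|\ge ab_0\|v_u\|-\|D\|\|v_x\|.$$

Thus $D$ has full row rank, and for $a\ge1$,

$$\|D^+\|\le F:=\frac1\beta+\frac1{b_0}\Big(1+\frac{\|\bar D\|+\|E\|}\beta\Big).$$

If $\|E\|\le ab_0/2$, then $a\|D^+\|\le2/b_0$. Otherwise $a\le2\|E\|/b_0$. In both cases,

$$a\|\Delta\|_F\le(2/b_0)\|W\|_F(1+\|E\|F),$$

and the right-hand side is square integrable. Since $a\Delta=W(\bar D+E/a)^+\to W\bar D^+$, dominated convergence gives the second limit. ∎

*Proof of Theorem 11.* The lower bound in (i) follows from Corollary 6. If $m\le n$, take $A=0$, $B=0$, and white inputs with $\sigma_u=\sigma_w$. Then $\Gamma=j\sigma_w^2I$, and (12) gives $K_q\le1\le(2n/d)^{1+1/q}$.

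The remaining cases use Lemma 12. We omit the initial zero columns of $\bar D$, and we call $w_{t+1}$ the noise attached to column $t$.

*Upper bound in (i) for $m>n$.* The idea is to make the last $\ell=m-n$ columns of the estimate almost exact while spending almost no energy on them.

Applying $e_1,0,e_2,0,\dots,e_n,0$ on the first $n$ input channels makes the first $2n$ coordinates of the columns of $\bar D$ run through the standard basis. The other $\ell$ channels do not affect the state. After reordering the first $2n$ rows, we can therefore realize

$$\bar D=\begin{bmatrix}\delta I_{2n}&0&I_{2n}\\0&\theta I_\ell&Z\end{bmatrix},\qquad W=[W_1\ W_2\ W_3],$$

where $\delta>0$ is fixed and $\theta>0$ and $Z$ are chosen causally.

The matrix $W\bar D^+=[\Delta_1\ \Delta_2]$ minimizes

$$\|W_1-\delta\Delta_1\|_F^2+\|W_2-\theta\Delta_2\|_F^2+\|W_3-\Delta_1-\Delta_2Z\|_F^2.$$

Write $Z^\top=\theta(1+\delta^2)\delta^{-1}C$. The normal equations give

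$$\Delta_1=\frac{\delta W_1+W_3-\Delta_2Z}{1+\delta^2},\qquad \Delta_2\Big(\theta^2I+\frac{\delta^2ZZ^\top}{1+\delta^2}\Big)=\theta\big(W_2-(W_1-\delta W_3)C\big).$$

Consequently,

$$\|\Delta_2\|_F\le\theta^{-1}\|W_2-(W_1-\delta W_3)C\|_F.\tag{14}$$

Split $W_1=[W_1'\ W_1'']$ and $W_3=[W_3'\ W_3'']$ into $n\times n$ blocks. Fix $R>0$. Let $\mathcal G$ be the event that $W_1'$ and $W_1''$ have inverses of norm at most $R$, and let $\pi_R=\Pr(\mathcal G^c)$. Outside $\mathcal G$, choose $\theta=1$ and $C=0$, so that $\Delta_2=W_2$. On $\mathcal G$, choose

$$\theta=\delta^{3/2},\qquad C=\begin{bmatrix}C'\\C''\end{bmatrix},\qquad C'=(W_1')^{-1}W_2,\qquad C''=\delta(W_1'')^{-1}W_3'C'.$$

These choices are causal. The value of $\theta$ depends only on $W_1$, and the first $n$ columns of $Z$ depend only on $W_1$ and $W_2$. The last $n$ columns also use $W_3'$, which has been observed by then.

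On $\mathcal G$, substitution gives

$$W_2-(W_1-\delta W_3)C=\delta^2W_3''(W_1'')^{-1}W_3'C'.$$

By (14) and the definition of $Z$, both $\Delta_2$ and $Z$ are $O(\delta^{1/2})$ on $\mathcal G$ in every $L^r$ norm with $r<\infty$. Hence, as $\delta\downarrow0$,

$$\mathbb E\|W\bar D^+\|_F^2\to2n^2+\pi_Rn\ell,\qquad\mathbb E[\bar D\bar D^\top]\to\operatorname{diag}(I_{2n},\pi_RI_\ell).$$

For each fixed $\delta\le1$, Lemma 12 applies with $b_0=\delta^{3/2}$. Let $a\to\infty$, then $\delta\downarrow0$, and then $R\to\infty$, so that $\pi_R\to0$. We obtain

$$K_q\le\frac{2n^2}{nd}\Big(\frac{2n}d\Big)^{1/q}.$$

*Part (ii).* If $m>n$, then $2n/d<1$, so the last bound tends to zero as $q\downarrow0$. Since $K_q$ is nondecreasing in $q$, it vanishes for $q\le0$.

*Part (iii).* Let $b$ be a standard Brownian motion in $\mathbb R^n$ with $n\le2$. The process $t\,b(1/t)$ is also a Brownian motion, and it returns to every neighborhood of zero at arbitrarily large times. Hence $\liminf_{t\downarrow0}\|b(t)\|/t=0$ almost surely.

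Fix $\eta>0$. Choose a dyadic $\theta\in(0,1)$ so small that

$$\mathbb E\big[\|b(1)\|^2;\ \|b(t)\|\ge\eta t\text{ for all }t\in[\theta,1]\big]<\eta^2.$$

By continuity of the paths, the same inequality holds with $t$ restricted to multiples of $1/T$ when $T$ is a large enough power of two. Take such a $T$ with $\theta^2T\ge\eta^{-2}$.

For a standard Gaussian random walk $\xi_r$ in $\mathbb R^n$, let $\tau$ be the first integer $r\in[\theta T,T]$ with $\|\xi_r\|<\eta r/\sqrt T$. Set $\tau=T$ if there is none. Brownian scaling gives

$$T\,\mathbb E\big[\|\xi_\tau\|^2/\tau^2\big]\le2\eta^2.\tag{15}$$

Consider the $d$ orthogonal vectors $f=(e_i,\pm e_i)$ for $i\le n$ and $f=(0,e_i)$ for $n<i\le m$. Devote a stage of $T+2$ steps to each.

- For $f=(e_i,\pm e_i)$, apply the inputs $(\pm1)^re_i$ for $r=0,\dots,\tau_f$, and then zeros. The nonzero columns are $(0,e_i)$, then $\tau_f$ copies of $f$ up to sign, and then $(e_i,0)$ up to sign.
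- For $f=(0,e_i)$ with $i>n$, apply $e_i$ for $\tau_f$ steps, and then zeros.

In each stage, $\tau_f$ is the above stopping rule applied to the walk $\xi^f$ of sign-corrected noises attached to the copies of $f$. This input is causal, and

$$W\bar D^\top=\sum_f\xi^f_{\tau_f}f^\top+J,\qquad\bar D\bar D^\top=\sum_f\tau_fff^\top+\operatorname{diag}(2I_{2n},0).$$

The term $J$ comes from the $4n$ columns that open and close the stages of the first kind, so $\mathbb E\|J\|_F^2=4n^2$. Each $f$ is an eigenvector of $\bar D\bar D^\top$. Its eigenvalue is at least $\tau_f\|f\|^2\ge\theta T$ and at most $4T$. By (15),

$$T\,\mathbb E\|W\bar D^+\|_F^2\le4d\eta^2+\frac{8n^2}{\theta^2T}\le(4d+8n^2)\eta^2.$$

Also $P_q(\mathbb E[\bar D\bar D^\top])\le4T$ for every $q$. Lemma 12 gives $K_q\le4(4d+8n^2)\eta^2/(nd)$, and $\eta$ is arbitrary. ∎

**Remark 13.** The inputs in this proof are designed for the plant (13), so they are not attacks on an unknown plant. They show which inequalities cannot hold at every plant for every causal input.

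## 6. Conclusion

This study proved a finite-sample lower bound on the least squares error for Gaussian plants with at least three states under arbitrary causal probing. In that setting, the best constant in the inverse-trace law is of order $(n/(n+m))^2$. The arithmetic mean of the eigenvalues can be replaced by any power mean of order $q\in(0,1]$, with a constant depending on $q$. It cannot be replaced by the geometric or harmonic mean when $m>n$, and no power mean works when $n\le2$ and $m\ge n$.

Two questions remain open. The universal constant obtained here is small, and a sharper one is needed for economical key lengths. We also do not know whether a constant multiple of the Cramér–Rao value is a uniform lower bound when the plant is stable and the input is white.
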